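\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BC}{{\tt BoostConv}}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\tV}{\widetilde{\mathcal V}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Residual Recombination at Random Times:\\
Local Stabilization by BoostConv and the Lyapunov Dimension}
\author{Claude}
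\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\BC{} is a black-box technique used to compute unstable steady states, yet its convergence theory requires the underlying iteration to converge already. We prove that robust \BC{}, unchanged except that it is called after random numbers of iterations, locally stabilizes divergent iterations. No symmetry or definiteness is assumed.

Let $\ell_1\ge\ell_2\ge\cdots$ be the moduli of the eigenvalues of the linearized iteration at a nondegenerate solution. Suppose that the leading eigenvalues are nonresonant, that the pauses between calls are long and varied enough, and that the rejection threshold is small enough. Then a window of size $N$ achieves any convergence factor per iteration between $(\ell_2\cdots\ell_{N+1})^{1/N}$ and $1$. In particular, every window larger than the Kaplan--Yorke dimension of the steady state suffices. The probability of success tends to one as the initial error tends to zero, and it equals one for linear problems. For a compact linearization, arbitrarily rare pauses suffice if the window is large.

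A fixed period can fail for every window. For self-adjoint problems whose unstable eigenvalues are positive, a long fixed period does work, and we give nearly matching bounds on the window it needs. These depend on the growth rates, not only on the number of unstable modes. For the Navier--Stokes equations we obtain an explicit sufficient window that involves no mesh parameter.
\end{abstract}

\section{Introduction}

Many simulation codes approach a solution $x_*$ of a large nonlinear system $F(x)=0$ through an iteration
\begin{equation}\label{eq:base}
x_{k+1}=x_k+Br_k,\qquad r_k=-F(x_k),
\end{equation}
with a fixed linear operator $B$. Time marching is the typical example. Near $x_*$, each step multiplies the residual by
\[
M=I-JB,\qquad J=F'(x_*).
\]
If $x_*$ is an unstable steady state, then $M$ has eigenvalues outside the unit disc and \eqref{eq:base} moves away from $x_*$.

The \BC{} algorithm \cite{CLGA} was designed for this situation. It replaces $r_k$ with a recombination of $r_k$ and $N$ stored vectors, and leaves the rest of the code untouched. Citro and Palitta \cite{CP} identified it as a form of Anderson acceleration \cite{Anderson}, introduced a robust variant that rejects nearly dependent columns, and proved its local convergence. As they point out, their hypotheses force \eqref{eq:base} itself to converge. They leave open the case of a diverging base iteration, which is the one that motivates the method. They also allow the recombination to be active only every $p$ iterations, but analyze only $p=1$.

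There is a real obstruction. In time marching with a small step, unstable modes give eigenvalues of $M$ with real part above one and stable modes give eigenvalues with real part below one. Hence $JB$ is indefinite. On indefinite problems Anderson acceleration can stall forever at a point that is not a solution, even with unlimited memory \cite{PE,WN}.

The available theory does not remove this obstruction for a sliding window. The results of \cite{TK,GLZ,LZ,QLD} concern contractions. The bounds of \cite{PR} cover some noncontractive maps, but involve least squares gains that are not known in advance. The restarted method of \cite{Wei} is analyzed for positive definite Jacobians. Alternating Anderson schemes \cite{LP,FLS,HL} store every plain step, so that their analysis can rest on a Krylov space. In this way \cite{HL} treats noncontractive diagonalizable matrices with spectrum in a real interval avoiding $0$ and $1$. Reduced rank extrapolation \cite{Sidi} and the recursive projection method \cite{SK} remove dominant modes by building a Krylov or invariant subspace on purpose. \BC{} stores at most one column per call, and its sliding window is in general neither of these.

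We show that the activation schedule is enough to overcome the obstruction. Throughout, $J$ and $B$ are invertible, the arithmetic is exact, and the rejection threshold is sufficiently small in the convergence results. Write $\ell_1\ge\ell_2\ge\cdots$ for the moduli of the eigenvalues of $M$.
\begin{itemize}
\item Let the gaps between calls be drawn uniformly from $\{p+1,\dots,p+Q\}$, with $Q$ and then $p$ large. Assume that no ratio of two distinct eigenvalues of modulus above $\ell_{N+1}$ is a root of unity. Then robust \BC{} converges locally, with high probability, with any factor between $(\ell_2\cdots\ell_{N+1})^{1/N}$ and $1$ (Theorem~\ref{th:main}). It is therefore enough that $N$ exceed the Kaplan--Yorke dimension of $x_*$. This is our main result.
\item If $M$ is compact, the condition on the ratios can be dropped and almost all gaps may equal one, provided the window is large (Theorem~\ref{th:compact}).
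\item Randomness cannot simply be omitted. For every fixed period there is a $2\times2$ problem on which the method fails from every initial guess other than $x_*$, whatever the window (Proposition~\ref{pr:fail}).
\item Let $M$ be self-adjoint, with $u$ eigenvalues in $(1,\Lambda]$ and the remaining spectrum in $[-\vartheta,\vartheta]$, $0<\vartheta<1$. Put $\chi=1+\log\Lambda/\log(1/\vartheta)$. A long fixed period gives local convergence if $N+1>u\chi$ (Theorem~\ref{th:sym}). If $2\le u\le N$ and $N+1<(u-1)\chi$, then for some such matrix and almost every initial guess, long periods and small thresholds give divergence (Theorem~\ref{th:lower}).
\end{itemize}

The main theorem rests on a dichotomy. After a random pause, with high probability, the least squares residual is bounded by the distance of the new column from the stored ones, up to a constant and a small remainder. So either the residual drops or the window gains a substantial new direction. The product of these distances is a volume, and volumes are limited by the singular values of $M^p$. Volume estimates of this type are familiar from the superlinear convergence of GMRES \cite{Moret} and from greedy reduced basis methods \cite{DPW}. Randomization has been used before to lower the cost of Anderson's least squares problem \cite{LPL}; here that problem is solved exactly.

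Section~\ref{sec:back} recalls the algorithm and the spectral quantities we need. Section~\ref{sec:main} contains the convergence theory. Section~\ref{sec:ex} gives the counterexamples and the application to the Navier--Stokes equations, and section~\ref{sec:concl} lists what remains open.

\section{Background material}\label{sec:back}

We work in a real Hilbert space $\mathcal H$, which may be $\R^n$. Allowing infinite dimension ensures that no window size below is tied to the number of unknowns.

\subsection{Robust \BC{}}

Fix a window $N\ge1$, a threshold $\tau\in(0,1)$, and positive integers $q_1,q_2,\dots$, called the \emph{gaps}. Set $k_0=0$ and $k_j=q_1+\dots+q_j$. The iteration is
\[
x_{k+1}=x_k+B\xi_k,
\]
where $\xi_k=r_k$ unless $k=k_j$ for some $j\ge1$. The algorithm stores at most $N$ pairs of vectors, initially none, as the columns of two matrices $V$ and $W$. At $k=k_j$ it makes its $j$th \emph{call}, which is \cite[Algorithm 3.1]{CP}:
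\begin{enumerate}
\item Form $v_j=r_{k-1}-r_k$ and $w_j=\xi_{k-1}-v_j$.
\item Let $\tV_j$ be the span of the columns of $V$, leaving out the oldest one if there are $N$ of them.
\item If $\dist(v_j,\tV_j)>\tau\|v_j\|$, \emph{accept} the pair: append it, and delete the oldest pair if $N$ were stored. Otherwise \emph{reject} it and keep $V$ and $W$.
\item Set $\xi_k=r_k+Wc$, where $c$ minimizes $\|r_k-Vc\|$.
\end{enumerate}
The choice $q_j\equiv p$ is the \emph{periodic scheme} with period $p$. Note that each pair comes from the single step that precedes the call. Variants that subtract the residuals of two successive calls are not considered here.

Let $\cV_j$ be the range of $V$ after call $j$, with $\cV_0=\{0\}$. Let $y_j$ be the component of $r_{k_j}$ orthogonal to $\cV_j$. The space $\tV_j$ is known before $q_j$ is chosen, and it is contained in both $\cV_{j-1}$ and $\cV_j$. Moreover,
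\begin{equation}\label{eq:window}
\text{if $v_i$ is accepted, then $v_i\in\cV_j$ for $i\le j<i+N$ and $v_i\in\tV_j$ for $i<j<i+N$.}
\end{equation}

\subsection{Eigenvalues and the Lyapunov dimension}

List the eigenvalues of $M$ whose modulus exceeds the essential spectral radius, with algebraic multiplicity. Denote their moduli by $\ell_1\ge\ell_2\ge\cdots$. If the list is finite, continue it with the essential spectral radius, which is zero when $M$ is a matrix or a compact operator.

Let $\cP_i$ be the spectral projector of $M$ associated with $\{|\lambda|>\ell_i\}$. It is real and has rank at most $i-1$. By Gelfand's formula, for each $\zeta>0$ there is a constant $C$ with
\begin{equation}\label{eq:gelfand}
\|M^k(I-\cP_i)\|\le C(\ell_i+\zeta)^k,\qquad k\ge0.
\end{equation}

If $d$ is the largest integer with $\ell_1\cdots\ell_d\ge1$, the Lyapunov or Kaplan--Yorke dimension \cite{KY} of $x_*$ is
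\[
D_{KY}=d+\frac{\log(\ell_1\cdots\ell_d)}{|\log\ell_{d+1}|}.
\]
An integer $N$ exceeds $D_{KY}$ exactly when $\ell_1\cdots\ell_N<1$. In that case the number
\[
\rho_N:=(\ell_2\ell_3\cdots\ell_{N+1})^{1/N}
\]
is also smaller than one.

\section{\BC{} as a stabilization technique}\label{sec:main}

The following assumption is in force throughout.

\begin{assumption}\label{as}
The map $F$ is continuously differentiable near $x_*$, and $F(x_*)=0$. The operators $J=F'(x_*)$ and $B$ are bounded and have bounded inverses.
\end{assumption}

We write $A=JB=I-M$. Thus $1$ is not in the spectrum of $M$. Nothing is assumed about the quality of $B$ as an approximation of $J^{-1}$.

\begin{definition}\label{def}
Let the gaps be independent and identically distributed, and let $\rho\in(0,1)$. We say that \BC{} \emph{stabilizes $x_*$ with factor $\rho$} if there are $C,a,\varepsilon>0$ with the following property. For every $t\ge1$ and every $x_0$ with $t\|x_0-x_*\|\le\varepsilon$, with probability at least $1-t^{-a}$ all iterates are defined and
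\[
\|x_k-x_*\|\le Ct\rho^k\|x_0-x_*\|\qquad\text{for all }k\ge0.
\]
If $F$ is affine, we require this with $\varepsilon=\infty$.
\end{definition}

The probability of not converging is then at most $(\|x_0-x_*\|/\varepsilon)^a$. For affine $F$, convergence is almost sure from every $x_0$. The factor $\rho$ is measured per evaluation of $F$, not per call.

\subsection{Reduction to a linear recursion}

Let all gaps be at most $\bar q$, and let $x_0\ne x_*$. The vector $y_j$ may be much smaller than the errors caused by the nonlinearity. We therefore fix $\delta\in(0,1]$ and measure progress by
\[
m_0=\|r_0\|,\qquad m_j=\max\{\|y_j\|,\ \delta m_{j-1}\}.
\]
We also set
\[
\Gamma=1+\max\{1,\|M\|\}^{\bar q},\qquad
\hat y_j=\frac{y_j}{m_j},\qquad
\hat r_j=\frac{r_{k_j}}{m_{j-1}},\qquad
\hat v_j=\frac{v_j}{m_{j-1}}.
\]

\begin{lemma}\label{le:lin}
For every $\beta\in(0,1]$ there is $\varepsilon_0>0$ with the following property. If $\|x_0-x_*\|$ and $m_0,\dots,m_{j-1}$ are at most $\varepsilon_0$, then the iterates up to $k_j$ are defined, satisfy $\|x_k-x_*\|\le2\|J^{-1}\|\|r_k\|$, and
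\begin{equation}\label{eq:lin}
\|r_{k_{j-1}+i}-M^iy_{j-1}\|\le\beta m_{j-1},\qquad 1\le i\le q_j.
\end{equation}
If $F$ is affine, one can take $\varepsilon_0=\infty$, and the left side of \eqref{eq:lin} vanishes.
\end{lemma}

\begin{proof}
Given $\omega\le1/2$, choose a ball $\mathcal B$ of radius $R$ around $x_*$ on which $\|(F'(x)-J)J^{-1}\|\le\omega$. For $x,x'\in\mathcal B$,
\begin{equation}\label{eq:taylor}
\|F(x)-F(x')-J(x-x')\|\le\omega\|J(x-x')\|\le2\omega\|F(x)-F(x')\|.
\end{equation}
Taking $x'=x_*$ gives the stated bound on $\|x_k-x_*\|$ in $\mathcal B$.

Each column $Ve_l$ of $V$ has distance more than $\tau\|Ve_l\|$ from the span of the older columns. Hence the last term of $Vc=\sum_lc_lVe_l$ has norm at most $\|Vc\|/\tau$, and the sum of the others has norm at most $(1+1/\tau)\|Vc\|$. By induction,
\[
\sum_l|c_l|\,\|Ve_l\|\le\kappa\|Vc\|,\qquad\kappa=(1+1/\tau)^N.
\]

Suppose that $x_0,\dots,x_k\in\mathcal B$. A pair $(v,w)$ stored at iteration $i$ satisfies $v=F(x_i)-F(x_{i-1})$ and $A(v+w)=J(x_i-x_{i-1})$. So $\|A(v+w)-v\|\le2\omega\|v\|$. Put $y=r_k-Vc$, with $c=0$ if there is no call at iteration $k$. Then $\xi_k=y+(V+W)c$, and therefore
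\[
\|r_k-A\xi_k-My\|\le2\omega\kappa\|r_k\|.
\]
Since $J(x_{k+1}-x_k)=A\xi_k$, this and \eqref{eq:taylor} give a constant $C_0$, independent of $\omega$, such that
\begin{equation}\label{eq:onestep}
\|x_{k+1}-x_*\|\le C_0\|r_k\|,\qquad\text{and}\qquad
\|r_{k+1}-My\|\le C_0\omega\|r_k\|\quad\text{if }x_{k+1}\in\mathcal B.
\end{equation}

Choose $\omega$ with $\bar q\,\Gamma^2C_0\omega\le\beta\delta$. Then choose $\varepsilon_0\le R$ with $C_0\Gamma\varepsilon_0\le\delta R$. We argue by induction on $k$. As long as \eqref{eq:lin} holds, the residuals with $k_{j-1}<k\le k_j$ have norm at most $\Gamma m_{j-1}$. Also $\|r_{k_{j-1}}\|\le\Gamma m_{j-2}\le\Gamma m_{j-1}/\delta$ for $j\ge2$, while $\|r_0\|=m_0$. By \eqref{eq:onestep}, the next iterate lies in $\mathcal B$, and the step adds an error of norm at most $C_0\omega\Gamma m_{j-1}/\delta$. There are at most $\bar q$ such errors after $k_{j-1}$, each amplified by at most $\Gamma$. This proves \eqref{eq:lin}. For affine $F$, take $\omega=0$ and $R=\infty$.
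\end{proof}

From now on $\|x_0-x_*\|\le\varepsilon_0$, and $j_*\le\infty$ is the first index with $m_{j_*}>\varepsilon_0$. For $1\le j\le j_*$, Lemma~\ref{le:lin} gives
\begin{align}
&\|\hat r_j-M^{q_j}\hat y_{j-1}\|\le\beta,\qquad
\frac{m_j}{m_{j-1}}=\max\{\delta,\dist(\hat r_j,\cV_j)\}\le\Gamma,\label{eq:r}\\
&\|\hat v_j-AM^{q_j-1}\hat y_{j-1}\|\le2\beta,\qquad\|\hat v_j\|\le2\Gamma\qquad\text{if }q_j\ge2.\label{eq:v}
\end{align}
Note also that $\|\hat y_j\|\le1$.

Let $\cF_j$ be the $\sigma$-algebra generated by $q_1,\dots,q_j$, and let $X_j=\log(m_j/m_{j-1})$. The next lemma turns a bound on the average of $X_j$ into convergence.

\begin{lemma}\label{le:drift}
Let $\rho\in(0,1)$ and $\gamma<\bar q\log\rho$. Suppose that there are $\cF_j$-measurable variables $Y_j$ such that, for $1\le j\le j_*$,
\[
|Y_j|\le b,\qquad \mathbb E(X_j-Y_j\mid\cF_{j-1})\le0,
\]
and such that the sum of any $N$ consecutive $Y_j$ is at most $N\gamma$. Here $b$ and $\gamma$ do not depend on $x_0$. Then \BC{} stabilizes $x_*$ with factor $\rho$.
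\end{lemma}

\begin{proof}
We have $Y_1+\dots+Y_j\le j\gamma+b'$ with $b'=N(b+|\gamma|)$. By \eqref{eq:r}, $|X_j-Y_j|\le b''$ for a constant $b''$. Put $g=\bar q\log\rho-\gamma>0$ and $a=2g/(b'')^2$. By Hoeffding's lemma \cite{Hoeffding},
\[
\exp\Big(a\sum_{i\le\min\{j,j_*\}}(X_i-Y_i-g)\Big)
\]
is a nonnegative supermartingale starting at one. By the maximal inequality, it stays below $t^a$ with probability at least $1-t^{-a}$. On this event,
\[
m_j\le te^{b'}\rho^{j\bar q}m_0\qquad\text{for all finite }j\le j_*.
\]
If $t\|x_0-x_*\|$ is small enough, the right side is at most $\varepsilon_0$, so $j_*=\infty$. For $k_{j-1}<k\le k_j$ we have $k\le j\bar q$, and hence $\|r_k\|\le\Gamma m_{j-1}\le\Gamma te^{b'}\rho^{k-\bar q}m_0$. Since $m_0\le\frac32\|J\|\|x_0-x_*\|$, the claim follows from Lemma~\ref{le:lin}.
\end{proof}

\subsection{Convergence properties under random activation}

We call a set of nonzero complex numbers \emph{nonresonant} if no ratio of two distinct elements is a root of unity. The next lemma says that a nonresonant linear recurrence is rarely much larger than its own increment. Its counting step is the one used in Szemer\'edi's cube lemma \cite{Sz}.

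\begin{lemma}\label{le:anti}
For $N\ge1$ and $\eta\in(0,1)$ there is $Q_0$ with the following property. Let $U$ be an invertible operator on a real space of dimension at most $N$, whose spectrum is nonresonant and does not contain $1$. For each $Q\ge Q_0$ there is $C=C(U,Q)$ such that, for every vector $y$ and every linear map $Z$ into a normed space,
\begin{equation}\label{eq:anti}
\|ZU^iy\|\le C\|Z(I-U)U^{i-1}y\|
\end{equation}
holds for all but at most $\eta Q$ of the indices $i\in\{1,\dots,Q\}$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the algebra of real polynomials in $U$. Its dimension is at most $N$, and $U$ and $I-U$ are invertible in it. For $h\ge1$, the map $z\mapsto z^h$ is injective on the spectrum of $U$ and has nonzero derivative there. So the minimal polynomials of $U$ and $U^h$ have the same degree, and $U^h$ generates $\mathcal A$.

For $S\subset\{1,\dots,Q\}$ put $\mathcal A_S=\spn\{U^i:i\in S\}$. We claim that
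\[
|S|\ge\eta Q\quad\Longrightarrow\quad\dim\mathcal A_S\ge\min\{k,\dim\mathcal A\},
\]
provided $Q$ exceeds a bound depending only on $k$ and $\eta$. This is clear for $k=1$. For the step from $k$ to $k+1$, let $\eta Q\ge2$. Then $S$ contains at least $\eta^2Q^2/4$ pairs, so for some $h\ge1$ the set $S'=\{i\in S:i+h\in S\}$ has at least $\eta^2Q/4$ elements. The induction hypothesis applies to $S'$ with $\eta^2/4$ in place of $\eta$, and
\[
\mathcal A_S\supset\mathcal A_{S'}+U^h\mathcal A_{S'}.
\]
Either the right side is strictly larger than $\mathcal A_{S'}$, or $\mathcal A_{S'}$ is invariant under $U^h$. In the second case $\mathcal A_{S'}$ is an ideal containing an invertible element, so it equals $\mathcal A$. This proves the claim. Let $Q_0$ be the bound for $k=N$.

Now put $g_i=\|Z(I-U)U^{i-1}y\|$, and let $S$ consist of the $\lceil\eta Q\rceil$ indices with the smallest $g_i$. The operators $(I-U)U^{s-1}$, $s\in S$, span $\mathcal A$. Expanding $U^i$ in terms of them gives
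\[
\|ZU^iy\|\le C\max_{s\in S}g_s,\qquad1\le i\le Q.
\]
Since there are finitely many possible sets $S$, the constant depends only on $U$ and $Q$. Thus \eqref{eq:anti} holds for every $i$ with $g_i\ge\max_Sg_s$. At most $|S|-1<\eta Q$ indices are excluded.
\end{proof}

The constant in \eqref{eq:anti} does not depend on $Z$ or $y$. We can therefore apply the lemma whatever the window happens to contain. This leads to the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold, and let $N\ge1$ and $\rho$ satisfy
\[
(\ell_2\ell_3\cdots\ell_{N+1})^{1/N}<\rho<1.
\]
Assume that the eigenvalues of $M$ of modulus greater than $\ell_{N+1}$ are nonresonant. Then there is $Q_0$ such that, for every $Q\ge Q_0$, every $p\ge p_0(Q)$, and every $\tau\le\tau_0(p,Q)$, robust \BC{} with window $N$ and independent gaps uniform on $\{p+1,\dots,p+Q\}$ stabilizes $x_*$ with factor $\rho$. In particular, under the nonresonance assumption, every window $N>D_{KY}$ stabilizes $x_*$ for suitable $Q$, $p$, and $\tau$.
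\end{theorem}

\begin{proof}
\emph{Parameters.} Choose $\zeta>0$ so that
\[
\rho':=\prod_{l=2}^{N+1}(\ell_l+\zeta)^{1/N}<\rho.
\]
Put $\vartheta=\ell_{N+1}+\zeta<1$ and $L=\max\{1,\|M\|\}$. Choose $\eta\in(0,1/2)$ with $\rho'(L/\vartheta)^{2\eta}<\rho$. Take $Q_0$ from Lemma~\ref{le:anti}, fix $Q\ge Q_0$, and set
\[
\bar q=p+Q,\qquad\delta=\beta=\vartheta^p,\qquad\tau_0=\delta/(2\Gamma).
\]
In this proof, $C\ge1$ and $O(\cdot)$ stand for constants independent of $p$, $\tau$, $x_0$, and $j$. All indices satisfy $j\le j_*$.

Let $U$ be the restriction of $M$ to the range of $\cP_{N+1}$, and let $K=M^p\cP_{N+1}$. Write $q_j=p+i$. By \eqref{eq:gelfand}, \eqref{eq:r}, and \eqref{eq:v},
\begin{equation}\label{eq:model}
\hat r_j=U^iK\hat y_{j-1}+O(\delta),\qquad
\hat v_j=(I-U)U^{i-1}K\hat y_{j-1}+O(\delta).
\end{equation}
Since $K\cP_l$ has rank less than $l$, the singular values of $K$ satisfy
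\begin{equation}\label{eq:sv}
s_l(K)\le\|K(I-\cP_l)\|\le C(\ell_l+\zeta)^p,\qquad1\le l\le N+1.
\end{equation}
Let $z$ be a unit left singular vector for $s_1(K)$, arbitrary if $K=0$. Let $Z_0$ be the orthogonal projector onto $z^\perp$. Then $s_l(Z_0K)=s_{l+1}(K)$.

\emph{One call.} Let $Z_1$ and $Z_2$ be the orthogonal projectors onto $\tV_j^\perp$ and $(\tV_j+\spn z)^\perp$. Define
\[
h_j=\max\{\delta,\|Z_2\hat v_j\|\}\quad\text{if $v_j$ is accepted},\qquad h_j=\delta\quad\text{otherwise}.
\]
The projectors $Z_1,Z_2$ and the vector $\hat y_{j-1}$ are $\cF_{j-1}$-measurable. By Lemma~\ref{le:anti} and \eqref{eq:model}, with conditional probability at least $1-2\eta$ we have both
\begin{equation}\label{eq:good}
\|Z_1\hat r_j\|\le C(\|Z_1\hat v_j\|+\delta)\qquad\text{and}\qquad
\|Z_2\hat r_j\|\le C(\|Z_2\hat v_j\|+\delta).
\end{equation}
We claim that \eqref{eq:good} implies
\begin{equation}\label{eq:ratio}
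m_j/m_{j-1}\le C_1h_j,
\end{equation}
where $C_1\ge1$ is a constant of the same kind as $C$.

Put $f=Z_1\hat r_j$ and $g=Z_1\hat v_j$. If $\|g\|\le\delta$, then $\dist(\hat r_j,\cV_j)\le\|f\|\le2C\delta$, and \eqref{eq:ratio} holds.

If $\|g\|>\delta$, then $\|g\|>\tau\|\hat v_j\|$, so the column is accepted. In this case $\|f\|\le2C\|g\|$ and
\[
\dist(\hat r_j,\cV_j)=\dist(f,\spn g)=\|f\wedge g\|/\|g\|.
\]
The projector $Z_1-Z_2$ has rank at most one, so $f-Z_2f$ and $g-Z_2g$ are parallel. Hence $f\wedge g=Z_2f\wedge g+(f-Z_2f)\wedge Z_2g$, and
\[
\dist(\hat r_j,\cV_j)\le\|Z_2f\|+\frac{\|f\|}{\|g\|}\|Z_2g\|\le4Ch_j.
\]
This proves the claim.

Even when \eqref{eq:good} fails, we have $m_j/m_{j-1}\le\Gamma\le(\Gamma/\delta)C_1h_j$. Therefore
\[
Y_j:=\log(C_1h_j)+2\eta\log(\Gamma/\delta)
\]
satisfies $\mathbb E(X_j-Y_j\mid\cF_{j-1})\le0$. These variables are bounded, because $\delta\le h_j\le2\Gamma$.

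\emph{$N$ consecutive calls.} Among $N$ consecutive calls, let $j_1<\dots<j_k$ be those with $h_j>\delta$. Their columns are accepted. By \eqref{eq:window},
\[
h_{j_l}\le\dist\big(Z_0\hat v_{j_l},\ \spn\{Z_0\hat v_{j_1},\dots,Z_0\hat v_{j_{l-1}}\}\big).
\]
The product of these distances equals the product of the singular values of $[Z_0\hat v_{j_1},\dots,Z_0\hat v_{j_k}]$. Since $K$ commutes with $M$, \eqref{eq:model} shows that this matrix has the form $Z_0KG+E$ with $\|G\|\le C$ and $\|E\|\le C\delta$. By \eqref{eq:sv}, its $l$th singular value is at most $C(\ell_{l+1}+\zeta)^p$. The other $N-k$ values of $h_j$ equal $\delta$, which is at most $(\ell_{l+1}+\zeta)^p$ for every $l\le N$. Consequently,
\[
\prod_{N\text{ consecutive }j}h_j\le C\prod_{l=2}^{N+1}(\ell_l+\zeta)^p=C(\rho')^{Np}.
\]
Finally, $\Gamma\le2L^{p+Q}$. So any $N$ consecutive $Y_j$ have sum at most $N\gamma$, where
\[
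\gamma=\log C+p\log\big(\rho'(L/\vartheta)^{2\eta}\big).
\]
By the choice of $\eta$, we have $\gamma<(p+Q)\log\rho$ for all large $p$. Lemma~\ref{le:drift} completes the proof.
\end{proof}

\begin{remark}
The condition on $N$ involves eigenvalues only. It is unaffected by nonnormality, by Jordan blocks, and by the inner product used in the least squares problem. These enter $Q_0$, $p_0$, $\tau_0$, and the constants of Definition~\ref{def}. Our threshold $\tau_0$ decreases exponentially with $p$, and we make no attempt to optimize the radius $\varepsilon$.
\end{remark}

Theorem~\ref{th:main} saves memory by using long pauses. At the other extreme, one may want to call \BC{} at almost every iteration. For compact $M$, such as the derivative of the time-$T$ map of a parabolic equation, this also works.

\begin{theorem}\label{th:compact}
Let Assumption~\ref{as} hold, let $M$ be compact, and let $\rho\in(0,1)$. For every sufficiently large $Q$ there is $\tau_0>0$ with the following property. For every distribution on $\{1,\dots,Q\}$ that gives positive probability to each value, there is $N_0$ such that robust \BC{} with independent gaps from this distribution, $N\ge N_0$, and $\tau\le\tau_0$ stabilizes $x_*$ with factor $\rho$.
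\end{theorem}

\begin{proof}
Let $\psi$, of degree $d$, be the characteristic polynomial of $M$ on its spectral subspace for $\{|\lambda|>\rho/2\}$. Put $\varphi(z)=z^{Q-1-d}\psi(z)/\psi(1)$. By Gelfand's formula, $\|M\varphi(M)\|\le\delta:=\rho^Q/8$ for all large $Q$. Fix such a $Q$ and let $\bar q=Q$.

For $1\le q\le Q$, the polynomial $z^q-z\varphi(z)$ has degree at most $Q$ and vanishes at $0$ and $1$. Hence
\begin{equation}\label{eq:expand}
M^q=M\varphi(M)+\sum_{i=2}^Q\alpha_{qi}AM^{i-1}
\end{equation}
for some real $\alpha_{qi}$. Choose $\theta\in(0,1]$ with $\theta\sum_i|\alpha_{qi}|\le\delta$ for all $q$. Set $\tau_0=\theta/(4\Gamma)$ and $\beta=\min\{\delta,\theta/16\}$. Let $\pi_0>0$ be the smallest probability of a gap.

Let $I_j=1$ if $q_j\ge2$ and $\dist(\hat v_j,\tV_j)>\theta/2$, and $I_j=0$ otherwise. If $I_j=1$, the column is accepted. Given $\cF_{j-1}$, there are two cases.
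\begin{itemize}
\item All the vectors $AM^{i-1}\hat y_{j-1}$, $2\le i\le Q$, are within $\theta$ of $\tV_j$. Then \eqref{eq:r} and \eqref{eq:expand} give $m_j/m_{j-1}\le3\delta$.
\item One of them is not. Then \eqref{eq:v} gives $I_j=1$ with conditional probability at least $\pi_0$, while $m_j/m_{j-1}\le\Gamma$.
\end{itemize}
In both cases $\mathbb E(X_j-Y_j\mid\cF_{j-1})\le0$ for
\[
Y_j=\log(3\delta)+\pi_0^{-1}I_j\log\frac{\Gamma}{3\delta}.
\]

By compactness, the set $\{AM^{i-1}y:\|y\|\le1,\ 2\le i\le Q\}$ is covered by finitely many balls of radius $\theta/8$, say $n_*$ of them. Each $\hat v_j$ with $I_j=1$ lies within $\theta/4$ of one of the centers. By \eqref{eq:window}, two such vectors from a block of $N$ consecutive calls are more than $\theta/2$ apart. So a block contains at most $n_*$ of them, and Lemma~\ref{le:drift} applies with
\[
\gamma=\log(3\delta)+\frac{n_*}{\pi_0N}\log\frac{\Gamma}{3\delta}.
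\]
Since $3\delta<\rho^Q$, we have $\gamma<Q\log\rho$ for all large $N$.
\end{proof}

\subsection{A fixed period for self-adjoint problems}

For self-adjoint $M$, orthogonality can take the place of randomness. The next result applies to saddle points of gradient flows, where $JB$ is symmetric and indefinite.

\begin{theorem}\label{th:sym}
Let Assumption~\ref{as} hold, and let $M$ be self-adjoint with $u\ge1$ eigenvalues greater than one, counted with multiplicity. Let the rest of its spectrum lie in $[-\vartheta,\vartheta]$, with $0<\vartheta<1$. Suppose that $N\ge u$ and
\[
\sigma:=\big(\ell_1\cdots\ell_u\,\vartheta^{N+1-u}\big)^{1/(N+1)}<\rho<1.
\]
Then, for all large $p$ and all $\tau\le\tau_0(p)$, there is a constant $C$ such that the periodic scheme satisfies $\|x_k-x_*\|\le C\rho^k\|x_0-x_*\|$ for all $k$ and every $x_0$ close enough to $x_*$.
\end{theorem}

\begin{proof}
Take $p\ge2$, $\bar q=p$, $\delta=\beta=\vartheta^p$, and $\tau_0=\delta/(2\Gamma)$. Below, $C$ and $C_0$ do not depend on $p$, and all indices are at most $j_*$.

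Let $\cP$ be the orthogonal projector onto the unstable eigenspace. The operator $-AM^{p-1}\cP$ is positive semidefinite, with nonzero eigenvalues $(\ell_l-1)\ell_l^{p-1}$, $l\le u$. Put $a_j=(-AM^{p-1}\cP)^{1/2}\hat y_j$. From \eqref{eq:r} and \eqref{eq:v},
\begin{equation}\label{eq:sym}
|\ip{\hat v_{i+1}}{\hat y_j}+\ip{a_i}{a_j}|\le C_0\delta,\qquad
|\ip{\hat r_{j+1}}{\hat y_{j+1}}|\le C(\|a_j\|\|a_{j+1}\|+\delta).
\end{equation}

Call $i$ \emph{large} if $\|a_i\|^2\ge(2NC_0+2)\delta$. For such $i$, \eqref{eq:sym} gives $|\ip{\hat v_{i+1}}{\hat y_i}|>\delta$. Since $\hat y_i\perp\tV_{i+1}$ and $\|\hat y_i\|\le1$, the column $v_{i+1}$ is accepted. By \eqref{eq:window} it is orthogonal to $y_j$ for $i<j\le i+N$. Hence $|\ip{a_i}{a_j}|\le C_0\delta$ for these $j$.

Suppose that a block of $N+1$ consecutive indices contains $k$ large ones. The Gram matrix of the corresponding vectors $a_i/\|a_i\|$ has off-diagonal entries of modulus at most $1/(2N)$. So its eigenvalues are at least $1/2$. It follows that $k\le u$ and
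\[
\prod_{i\text{ large}}\|a_i\|^2\le2^k\det[\ip{a_i}{a_{i'}}]\le C(\ell_1\cdots\ell_k)^p.
\]
With $b_j=\max\{\|a_j\|^2,\delta\}$, the product of the $b_j$ over the block is therefore at most $C\sigma^{p(N+1)}$.

The ratio $m_{j+1}/m_j$ equals either $\delta$ or $\ip{\hat r_{j+1}}{\hat y_{j+1}}$. By \eqref{eq:sym} it is at most $C\sqrt{b_jb_{j+1}}$. Multiplying these bounds gives $m_j\le C_p(C\sigma^p)^jm_0$, where $C_p$ may depend on $p$. For large $p$ we have $C\sigma^p\le\rho^p$. Then $j_*=\infty$ if $m_0$ is small, and we conclude as in Lemma~\ref{le:drift}.
\end{proof}

\section{Examples}\label{sec:ex}

In the first two subsections $F(x)=(I-M)x$ and $B=I$. The periodic scheme then satisfies, exactly,
\[
r_{jp}=M^py_{j-1},\qquad v_j=AM^{p-1}y_{j-1}\quad(p\ge2),\qquad\|r_{jp}\|\ge\|y_j\|.
\]

\subsection{Linear problems on which a fixed period fails}

\begin{proposition}\label{pr:fail}
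Let $\mathcal H=\R^2$, and fix any period $p\ge1$, window $N\ge1$, and threshold $\tau\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $R>1$ there is a rotation $O$, depending only on $R$ and $p$, such that for $M=RO$ the periodic scheme fails to converge from every $x_0\ne0$. It diverges exponentially if $p\ge2$.
\item[(b)] For $M=\left[\begin{smallmatrix}3&3\\0&2\end{smallmatrix}\right]$, the periodic scheme fails to converge from all nonzero points of some line through the origin. If $p\ge2$ and $N\ge2$, it diverges exponentially on an open cone.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that a unit vector $y$ satisfies
\begin{equation}\label{eq:trap}
\ip{y}{M^{p-1}y}=\ip{y}{M^py}=:\theta,
\end{equation}
and that $r_0$ is a nonzero multiple of $y$. Then $v_1=AM^{p-1}r_0$ is nonzero and orthogonal to $y$. So $\cV_1=y^\perp$ and $y_1=\theta r_0$. By induction, every later column is a multiple of $v_1$, or zero when $p=1$. Thus $\cV_j=y^\perp$ and $y_j=\theta^jr_0$ for all $j$. If $p=1$, then $\theta=1$ and the scheme stalls.

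(a) By continuity there is $\phi\in(0,\pi/(2p))$ with $\cos((p-1)\phi)=R\cos(p\phi)$. Let $O$ be the rotation by $\phi$. Then \eqref{eq:trap} holds for every unit vector $y$. The function $s\mapsto R^s\cos(s\phi)$ is strictly log-concave on $[0,p]$ and takes the same value at $p-1$ and $p$. It therefore increases on $[0,p-1]$, which gives $\theta>1$ for $p\ge2$.

(b) We have $M^k=3^k\Pi+2^k(I-\Pi)$ with $\Pi=M-2I$. On unit vectors, $\alpha=\ip{y}{\Pi y}$ takes every value between $(1-\sqrt{10})/2$ and $(1+\sqrt{10})/2$. So we can choose $y$ with
\[
\alpha=-\frac{2^{p-1}}{2\cdot3^{p-1}-2^{p-1}}\in[-1,0).
\]
Then \eqref{eq:trap} holds with $\theta=(1-\alpha)2^{p-2}$, which exceeds one for $p\ge2$.

Now let $p,N\ge2$ and let $r_0$ be close to $y$. A unit normal $n$ to $v_1$ is close to $y$, and $y_1$ is a nonzero multiple of $n$. The sine of the angle between $AM^{p-1}n$ and $v_1$ is less than $\tau$. So all later columns are rejected, and $y_{j+1}=\ip{M^pn}{n}y_j$. This factor is close to $\theta>1$.
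\end{proof}

The matrix in (b) is the same for all $p$. For $N\ge2$ it satisfies the hypotheses of Theorem~\ref{th:main} with $\rho_N=0$. Hence that theorem is false if $Q_0$ is replaced by $1$.

\subsection{Counting the unstable modes is not enough}

One might expect a window slightly larger than the number of unstable modes to suffice. For the periodic scheme this fails even for diagonal matrices and typical initial guesses.

\begin{theorem}\label{th:lower}
Let $2\le u\le N$ and $\Lambda>1>\vartheta>0$, and let
\[
0<\rho<\big(\Lambda^{u-1}\vartheta^{N+2-u}\big)^{1/(N+1)}.
\]
There is a diagonal matrix $M$ of order $N+1$, with $u$ eigenvalues in $(1,\Lambda)$ and the others in $(0,\vartheta)$, that has the following property. For almost every $x_0$, all $p\ge p_0(x_0)$, and all $\tau\le\tau_0(x_0,p)$, the periodic scheme with window $N$ satisfies $\|r_{jp}\|\ge\rho^{jp}$ for all large $j$.
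\end{theorem}

\begin{proof}
\emph{A cyclic recursion.} Let $A$ and $P$ be invertible diagonal matrices, for now unrelated, and let $G=AP$. Given $y_0$, let $y_j$ be the component of $Py_{j-1}$ orthogonal to all $Gy_i$ with $\max\{0,j-N\}\le i<j$. For $A=I-M$ and $P=M^{p-1}$ we have $M^p=P-G$. So this is the periodic scheme, as long as no column is rejected.

Suppose that $g_j:=\ip{y_j}{Gy_j}\ne0$ for $0\le j\le N$. Since $G$ is symmetric, $y_0,\dots,y_N$ is a $G$-orthogonal basis of $\R^{N+1}$. The vector $y_{N+1}$ is orthogonal to $Gy_1,\dots,Gy_N$, and so
\[
y_{N+1}=\theta y_0,\qquad\theta=\ip{Py_N}{y_0}/\|y_0\|^2.
\]
Let $\theta\ne0$. For $j\ge1$, the vector $y_j$ is the orthogonal projection of $Py_{j-1}$ onto $\spn y_j$. Repeating the argument therefore gives $y_{j+N+1}=\theta y_j$ for all $j$. The columns cycle through $N+1$ independent directions, so none is rejected when $\tau$ is small.

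The quantities $\theta$ and $g_j$ are rational functions of $(A,P,y_0)$ with rational coefficients. The function $\theta$ is homogeneous of degree $N+1$ in $P$.

\emph{The order of $\theta$.} Split $\R^{N+1}=\R^u\times\R^{N+1-u}$ and write
\[
y_0=(a_0,z_0),\qquad A=\diag(A_1,A_2),\qquad P=\diag(D_1,tD_2),\qquad G_i=A_iD_i.
\]
We claim that, for a nonempty open set of $(A,D_1,D_2,y_0)$, the $g_j$ are nonzero for small $t\ne0$, and $\theta$ vanishes at $t=0$ to order exactly $N+2-u$.

We work near a base point where $D_1$ and $D_2$ are identity matrices, $A_1$ and $A_2$ are positive definite with distinct diagonal entries, and $y_0$ has no zero entry. At this point the recursion within either block has two properties, for any starting vector without zero entries.
\begin{itemize}
\item[(i)] After $j$ steps the vector is $\varphi_j(A_i)$ times the starting vector, with $\deg\varphi_j\le j$ and $\varphi_j(0)=1$. It is thus nonzero while $j$ is less than the dimension of the block.
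\item[(ii)] Its inner product with the starting vector equals its squared norm.
\end{itemize}

Let $a_0,\dots,a_{u-1}$ be generated by the recursion in $\R^u$ with $(A_1,D_1)$. By (i), they form a $G_1$-orthogonal basis. Hence $y_1,\dots,y_u$ are analytic at $t=0$, with
\[
y_j=(a_j,0)+O(t)\quad(1\le j<u),\qquad y_u=O(t).
\]
The second block of $Gy_0$ is $tG_2z_0$. The second blocks of $Gy_1,\dots,Gy_{u-1}$ and of $Py_{u-1}$ are $O(t^2)$; this is where we use $u\ge2$. So the second block of $y_u$ is $tz_u+O(t^2)$, where
\[
z_u=-\gamma G_2z_0,\qquad\gamma=\frac{\ip{D_1a_{u-1}}{a_0}}{\ip{G_1a_0}{a_0}}.
\]
Here $\gamma$ is the coefficient of $G_1a_0$ when $D_1a_{u-1}$ is expanded in the basis $G_1a_0,\dots,G_1a_{u-1}$. It is nonzero by (ii). The same expansions show that the orthogonal complement of $Gy_0,\dots,Gy_{u-1}$ is a graph $\{(t\Psi(t)z,z)\}$, with $\Psi$ analytic and
\[
\Psi(0)z=-\frac{\ip{G_2z_0}{z}}{\ip{G_1a_0}{a_0}}\,a_0.
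\]

Let $z_u,\dots,z_N$ be generated from $z_u$ by the recursion in $\R^{N+1-u}$ with $(A_2,D_2)$. By (i), they form a $G_2$-orthogonal basis. We show by induction that
\begin{equation}\label{eq:phase2}
y_j=t^{j-u+1}\big(t\Psi(0)z_j+O(t^2),\ z_j+O(t)\big),\qquad u\le j\le N.
\end{equation}
Each of these vectors lies on the graph, so only the second block needs checking. It is correct for $j=u$. If \eqref{eq:phase2} holds up to some $j<N$, then
\[
t^{-(j-u+2)}Py_j=(D_1\Psi(0)z_j,\ D_2z_j)+O(t),
\]
and the same formula holds for $Gy_j$ with $G_i$ in place of $D_i$. The rescaled columns thus converge to a basis of $\R^u\times\spn\{G_2z_u,\dots,G_2z_j\}$. Projecting gives \eqref{eq:phase2} for $j+1$.

The leading coefficient of $g_j$ is $\ip{a_j}{G_1a_j}$ for $j<u$ and $\ip{z_j}{G_2z_j}$ for $j\ge u$. It is nonzero in both cases. Moreover,
\[
\theta\|y_0\|^2=t^{N+2-u}\big(\ip{D_1\Psi(0)z_N}{a_0}+\ip{D_2z_N}{z_0}+O(t)\big).
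\]
At the base point, the first term in parentheses is nonzero, because $\ip{A_2z_0}{z_N}=-\|z_N\|^2/\gamma$ by (ii). Replacing $A_1$ by $cA_1$ multiplies the first term by $c^{-2}$ and the second by $c^{-1}$. So we can choose the base point to make their sum nonzero. All these conditions persist nearby, which proves the claim.

\emph{Choice of $M$.} Write $\theta=\mathcal N/\mathcal D$, where $\mathcal N$ and $\mathcal D$ are homogeneous polynomials in the entries of $P$ whose coefficients are polynomials in $(A,y_0)$. For $\lambda\in(0,\infty)^{N+1}$, let $\mathcal N^*(\lambda)$ be the largest value of $\lambda^\alpha$ over the monomials $P^\alpha$ that occur in $\mathcal N$. Define $\mathcal D^*$ in the same way. Both functions are continuous. At the point with $u$ entries $\Lambda$ followed by $N+1-u$ entries $\vartheta$, homogeneity and the claim give
\[
\mathcal N^*/\mathcal D^*=\Lambda^{N+1}(\vartheta/\Lambda)^{N+2-u}>\rho^{N+1}.
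\]
Choose a nearby $\lambda$ at which $\mathcal N^*/\mathcal D^*>\rho^{N+1}$, with entries in the required intervals and algebraically independent over $\mathbb Q$. Let $M=\diag(\lambda)$, $A=I-M$, and $P=M^{p-1}$.

For almost every $y_0$, none of the nonzero coefficient polynomials vanishes at $(A,y_0)$, and the numbers $\lambda^\alpha$ are distinct. A single monomial therefore dominates each polynomial as $p\to\infty$, and $|\theta|^{1/p}\to\mathcal N^*(\lambda)/\mathcal D^*(\lambda)$. For the same reason $g_0,\dots,g_N$ are nonzero for large $p$. So $|\theta|>\rho^{(N+1)p}$ for large $p$, and the theorem follows from $y_{j+N+1}=\theta y_j$.
\end{proof}

With $\chi=1+\log\Lambda/\log(1/\vartheta)$, Theorem~\ref{th:sym} gives convergence when $N+1>u\chi$. Theorem~\ref{th:lower} allows $\rho>1$ when $N+1<(u-1)\chi$. The number $u\chi$ is the Lyapunov dimension of the spectrum with $u$ eigenvalues $\Lambda$ and all others equal to $\vartheta$. Taking $u=2$ and $\vartheta$ close to one shows that, with long periods and small thresholds, two unstable modes can defeat any prescribed window $N\ge2$.

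\subsection{Steady states of the Navier--Stokes equations}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded smooth domain. Let $\mathbf u_*$ be a smooth steady solution of the incompressible Navier--Stokes equations with viscosity $\nu$ and time-independent force and Dirichlet data. Denote by $\mathcal L$ the linearized operator. Denote by $\bar S$ the supremum over $\Omega$ of the spectral norm of the symmetric part of $\nabla\mathbf u_*$.

As $\mathcal H$ we take the domain of the Stokes operator raised to a power $\alpha\in(3/4,1)$. The map $\Phi_T$ that advances a perturbation of $\mathbf u_*$ by a time $T$ is then continuously differentiable near $0$, and its derivative $e^{T\mathcal L}$ is compact \cite[Chapter 3]{Henry}. We apply \BC{} to time marching, that is, with
\[
F(x)=x-\Phi_T(x),\qquad B=I,\qquad M=e^{T\mathcal L}.
\]

\begin{corollary}\label{co:NS}
Suppose that $0$ is not an eigenvalue of $\mathcal L$. There is $c_d>0$, depending only on $d$, such that the following holds for all $T>0$ outside a countable set. If
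\[
N>|\Omega|\Big(\frac{\bar S}{c_d\nu}\Big)^{d/2},
\]
then the conclusion of Theorem~\ref{th:main} holds for every $\rho$ with
\[
\exp\Big(T\big(\bar S-c_d\nu(N/|\Omega|)^{2/d}\big)\Big)<\rho<1.
\]
\end{corollary}

\begin{proof}
Let $\mu_1,\mu_2,\dots$ be the eigenvalues of $\mathcal L$, ordered by decreasing real part. Then $\ell_i=e^{T\operatorname{Re}\mu_i}$. Outside a countable set of $T$, the numbers $e^{T\mu_i}$ are nonresonant and different from one. So Assumption~\ref{as} and the nonresonance hypothesis hold.

It remains to bound $\rho_N$, and we may assume $\ell_N>0$. We use the trace estimate from the theory of attractors \cite{CFT}. Let $\phi_1,\dots,\phi_N$ be an $L^2$-orthonormal basis of a complex invariant subspace of $\mathcal L$ with eigenvalues $\mu_1,\dots,\mu_N$. Transport by $\mathbf u_*$ is skew-symmetric, so
\[
\sum_{i\le N}\operatorname{Re}\mu_i=\sum_{i\le N}\operatorname{Re}\ip{\mathcal L\phi_i}{\phi_i}_{L^2}
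\le N\bar S-\nu\sum_{i\le N}\|\nabla\phi_i\|_{L^2}^2.
\]
By the Li--Yau inequality \cite{LY}, the sum of the first $k$ Dirichlet eigenvalues of the Laplacian is at least a dimensional constant times $k^{1+2/d}|\Omega|^{-2/d}$. Applying this to the vector Laplacian gives
\[
\sum_{i\le N}\|\nabla\phi_i\|_{L^2}^2\ge c_dN^{1+2/d}|\Omega|^{-2/d}.
\]
The claim follows from $\rho_N\le(\ell_1\cdots\ell_N)^{1/N}$.
\end{proof}

The corollary allows any number of real or oscillatory instabilities and any degree of nonnormality. The same trace estimate holds for Galerkin approximations of $\mathcal L$ on conforming divergence-free spaces, so the bound on the window does not grow under mesh refinement.

\section{Conclusions}\label{sec:concl}

Calling robust \BC{} at random times makes it a provably convergent local method for unstable steady states, without symmetry or definiteness. Under nonresonance, with long pauses and a small threshold, a window larger than the Lyapunov dimension is sufficient. A fixed period can fail for every window. For the self-adjoint problems of Theorem~\ref{th:sym} a long fixed period succeeds, and the Lyapunov dimension gives the right order for the worst-case window when there are at least two unstable modes.

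Several questions remain. Our lower bound on the window concerns a fixed period, and we do not know whether the factor $(\ell_2\cdots\ell_{N+1})^{1/N}$ is optimal for random gaps. We have not determined whether a fixed period succeeds for generic nonnormal problems and typical initial guesses. Finally, the analysis assumes exact arithmetic, its constants are not optimized, and we report no numerical experiments. Practical choices of $p$, $Q$, and $\tau$ will need a computational study.

\end{document}
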